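\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}(n)}
\newcommand{\CR}{C^{\mathrm{R},*}}
\allowdisplaybreaks

\begin{document}

\title{Beyond the Mean Field: $(1+\eps)$-Optimal AoI for Collaborative Perception from Delayed Per-User Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative perception, a base station broadcasts sensor data to a changing population of vehicles that also sense for themselves. Ma \emph{et al.} recently showed that a Max-Weight policy, LocMW, keeps the age of information (AoI) of such a system within a factor of two of optimal under a mean-field assumption. Under two regularity assumptions, they also showed that it learns with sublinear excess over a randomized benchmark. We lower the factor to $1+\eps$, measured against the optimal causal policy, and use none of these three assumptions. Demand follows any bounded, time-homogeneous Markov INAR(1) law, with arbitrary correlation among users and areas. The base station keeps the delayed per-user reports, where LocMW keeps only their sums. For fixed $\eps$ and every bandwidth, the computation per slot is polynomial in the numerical system parameters. An unknown law costs only an additive term independent of the horizon, which is polynomial when each area has its own independent departure process. We also show that, without the mean-field assumption, LocMW can lose a factor $\Omega(\sqrt B)$ on $B$ areas.
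\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{vehicle} cannot see behind a truck or around a corner. In collaborative perception (CP), a base station (BS) fills these gaps by broadcasting its own view of the road. Only $K$ of the $B$ monitored areas fit into one slot, so the BS must decide where fresh data is needed most. The age of information (AoI) measures how well it decides.

Ma \emph{et al.}~\cite{ma} observed that a vehicle stops aging as soon as it sees an area for itself. They modeled the vehicles that need an area but cannot see it by an integer-valued autoregressive (INAR(1)) process, observed with delay, and proposed the Local-sensing-aware Max-Weight (LocMW) policy. With known parameters, its average sum AoI is at most the value $\CR$ of the best stationary randomized policy. Moreover, $\CR\le2C^{\mathrm{LB}}$, where $C^{\mathrm{LB}}$ is a lower bound under a mean-field assumption. With unknown parameters, their main theorem bounds the cumulative excess over $\CR$ by $\mathcal O(KL_d^{\mathrm L}\sqrt{T\log(BT)})+o(T)$. That theorem assumes persistent excitation and an index with Lipschitz constant $L_d^{\mathrm L}$.

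The mean-field assumption requires the time-averaged variance of every population to vanish. When populations fluctuate, a good scheduler follows them, and the randomized benchmark can be far from optimal. Fluctuations can also be correlated across areas, for example when a platoon arrives, so the areas cannot be treated as independent bandit arms. Two questions follow.
\begin{itemize}
\item \textbf{Q1.} \textit{How close to the true optimum can a polynomial-time scheduler come under fluctuating, correlated demand?}
\item \textbf{Q2.} \textit{What does it cost to learn such a scheduler from delayed reports?}
\end{itemize}

We answer both with a policy that we call LocMix. It builds a constant number of virtual schedulers by simulation, averages them, and rounds the average online. Our contributions are the following.
\begin{itemize}
\item Given a sampler for the demand law, LocMix is within a factor $1+\eps$ of the optimal causal policy, up to a polynomial additive term (Theorem~\ref{thm:known}). This holds for every bandwidth and delay, and for every bounded, time-homogeneous Markov INAR(1) law.
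\item When the law is unknown, the same factor holds at every horizon $T$ with an additive term independent of $T$ (Theorem~\ref{thm:main}). No excitation, Lipschitz or mixing condition is needed.
\item If $K<B$ and $\eps$ is small enough for the instance, the cumulative excess studied in~\cite{ma} is bounded and eventually zero (Corollary~\ref{cor}).
\item Outside the mean-field regime, LocMW can lose a factor $\Omega(\sqrt B)$ and the randomized benchmark a factor $\Omega(B)$ (Proposition~\ref{prop:bad}).
\end{itemize}

These guarantees have three restrictions. First, LocMix links each vehicle's reports over time, whereas LocMW uses only their sums. The uplink traffic is the same, and the optimal policy we compare with has the same information. Second, the running time is polynomial in the numerical parameters for fixed $\eps$, but the degree is large. The result establishes approximability and is not a real-time implementation. Third, the learning term is polynomial when areas have independent departure processes, but it may be exponential in $B$ for an unrestricted unknown law.

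Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:epoch} reduces the problem to finite epochs, Section~\ref{sec:bench} examines the randomized benchmark, and Section~\ref{sec:relax} constructs a convex relaxation. Section~\ref{sec:policy} presents LocMix and its guarantees, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}
\subsection{Age of Information}
Kadota \emph{et al.}~\cite{kadota} proved approximation guarantees for randomized, Max-Weight and Whittle index policies with a fixed set of receivers. For the closely related data broadcast problem, Kenyon \emph{et al.}~\cite{ksy} obtained an approximation scheme by treating frequent and rare messages separately. Our separation of time scales is in their spirit. Their demand rates are fixed, however, and their schedule is computed offline. Bounded AoI regret is known for learning channel reliabilities~\cite{atay} and for a single-source age--energy tradeoff~\cite{abd}. These works do not cover a random receiver population.

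\subsection{Collaborative Perception}
Zhu \emph{et al.}~\cite{zhu} schedule multi-region CP for timeliness, and Han \emph{et al.}~\cite{han} use AoI to align and fuse features. The model with local sensing is due to Ma \emph{et al.}~\cite{ma}, and we know of no stronger guarantee for it than theirs.

\subsection{Algorithmic Tools}
Cetin \emph{et al.}~\cite{cetin} and Zhang and Jaillet~\cite{zj} evaluate the iterates of a first-order method recursively, along the realized history only. We borrow this idea, together with sparse sampling~\cite{kmn}. To obtain a relative guarantee in polynomial time, we need a number of iterations that does not grow with the system. We achieve this with a step related to continuous greedy~\cite{ccpv}.

Our starting policy is Longest Wait First~\cite{ep}, analyzed by the Cauchy--Schwarz argument familiar from greedy load balancing~\cite{awerbuch}. Rounding by random offsets and a queue comes from broadcast scheduling~\cite{bckn,bkn}. The learning proof adapts the known-state argument of~\cite{ks}. The new ingredients are the relaxation of Section~\ref{sec:relax}, which is nearly lossless even for $K=1$, and its minimization in a constant number of rounds.

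\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
Let $\mathcal B=\{1,\dots,B\}$, and let $u_b(t)\in\{0,1\}$ indicate a broadcast of area $b$ in slot $t$. A \emph{user} $i$ of area $b(i)$ is one uninterrupted period during which a vehicle needs that area and cannot see it. Its AoI is $1$ in its first slot and, as long as it stays, obeys
\begin{equation}
a_i(t+1)=(1-u_{b(i)}(t))\,a_i(t)+1 .
\end{equation}
Area $b$ has $N_b(t)\le N_{\max}$ users, listed in order of arrival, with total AoI $A_b(t)$. The initial population $\mathbf N(1)$ is arbitrary and starts with AoI $1$.

\textbf{User Demand.} As in~\cite{ma},
\begin{equation}
N_b(t+1)=\sum_{i=1}^{N_b(t)}X_{b,i}(t)+\omega_b(t+1),
\end{equation}
where $X_{b,i}(t)$ indicates that a user stays and $\omega_b$ counts arrivals. We call $\xi(t)=(X_{b,i}(t),\omega_b(t+1))_{b,i}$ a \emph{transition}, and the sequence of transitions the \emph{trace}.

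Given the past, $\xi(t)$ has a law $\mathsf P(\cdot\mid\mathbf N(t))$ that does not depend on the schedule. Under this law $X_{b,i}$ has mean $\rho_b\in(0,1)$ and $\omega_b$ has mean $\mu_b>0$. Any dependence among the coordinates is allowed. Put $\lambda_b=\mu_b/(1-\rho_b)$ and $\lambda=\sum_b\lambda_b$.

\textbf{Delayed Reports.} In~\cite{ma}, each vehicle uploads a visibility indicator for each of its target areas, which arrives $d\ge1$ slots later. We let the BS keep these reports. In slot $t$ it therefore knows $\mathcal F_{t-d}$, where $\mathcal F_\tau$ is generated by the transitions leading up to slot $\tau$.

\textbf{Unknown Law.} A transition consists of at most $B+1$ independent draws from distinct members of a family of $S$ unknown distributions, called \emph{contexts}. The contexts used are a known, efficiently computable function of $\mathbf N(t)$. There are two main cases.
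\begin{itemize}
\item Every law has this form with $S\le(N_{\max}+1)^B$, using one context for each value of $\mathbf N$.
\item In the \emph{factored case}, the arrival vectors are i.i.d.\ over time. The departures of each area $b$ are drawn independently of the arrivals and of the other areas, from a law that depends on $N_b(t)$. Then $S\le1+BN_{\max}$. Arrivals may still be correlated across areas, and departures within an area.
\end{itemize}

\subsection{Problem Formulation}
A policy $\pi$ is \emph{admissible} if $\sum_bu_b(t)\le K$ and $\mathbf u(t)$ depends only on $\mathcal F_{t-d}$ and private randomness. This includes every policy of~\cite{ma}. Define
\begin{equation}
J_T(\pi)=\sum_{t=1}^T\sum_{b}\E[A_b(t)],\qquad J_T^*=\inf_\pi J_T(\pi),
\end{equation}
and $C^*=\inf_\pi\limsup_TJ_T(\pi)/T$. The policies in these infima may know $\mathsf P$ and use unlimited computation.

The BS knows an integer size bound
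\begin{equation}
n\ge\max\Big\{2,\,B,\,d,\,N_{\max},\,\frac1\lambda,\,\max_b\frac1{1-\rho_b}\Big\}.
\end{equation}
We write $\poly$ for a quantity bounded by $n^{\kappa}$, where $\kappa$ depends only on the accuracy $\eps$. Arithmetic operations and random draws have unit cost.

\section{Characterization of the Sum AoI over an Epoch}\label{sec:epoch}
We may assume that $1/\eps\ge10$ is an integer. It suffices to prove a factor $1+\mathcal O(\eps)$ with an absolute implied constant. Set
\begin{equation}
\begin{gathered}
R=129\eps^{-4},\qquad h_0=\ell_1=R/\eps,\\
\ell_{h+1}=\ell_h^7,\qquad H=n^2\ell_{h_0+1}.
\end{gathered}
\end{equation}
After the first $d$ slots, time is divided into \emph{epochs} of $H$ slots. Number the slots of an epoch $1,\dots,H$. At its start the BS knows the state $z=\mathbf N(1-d)$, which determines the law of the rest of the trace. Expectations within an epoch are conditional on $z$.

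A user is \emph{fresh} if it arrives during the epoch. For an admissible policy $\sigma$, let $J(\sigma)$ be the expected AoI of the fresh users summed over the epoch. Let $V=V(z)$ be its minimum, which a deterministic policy attains because the problem is finite. Let $\bar N$ be the expected number of pairs of a fresh user and an epoch slot in which it is present.

For a fresh user $i$, let $D_i$ be the set of slots $t<H$ such that $i$ is present in both $t$ and $t+1$. We write $I\sqsubseteq D$ if $I$ is a nonempty subinterval of $D$. An interval is \emph{silent} for $i$ if it contains no broadcast of $b(i)$. Within an epoch, sums over users run over fresh users.

\begin{lemma}\label{lem:epoch}
We have $V\ge\bar N\ge\lambda H/2\ge R/\eps$ and
\begin{equation}\label{eq:count}
J(\sigma)=\bar N+\E\sum_i\#\{I\sqsubseteq D_i: I\text{ silent}\}.
\end{equation}
Let $z_e$ be the state of epoch $e$, and let $Y_e$ be the total AoI of its fresh users during that epoch under a policy $\pi$. Summing over the epochs completed by slot $T$,
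\begin{align}
J_T^*&\ge\textstyle\sum_e\E V(z_e),\label{eq:lower}\\
J_T(\pi)&\le\textstyle\sum_e\E[Y_e+\eps V(z_e)]+\poly.\label{eq:upper}
\end{align}
\end{lemma}
\begin{IEEEproof}
The AoI of user $i$ in slot $t$ is one plus the number of silent $I\sqsubseteq D_i$ that end at $t-1$. This gives \eqref{eq:count}. Also $\bar N=\sum_b\sum_{t\le H}\lambda_b(1-\rho_b^t)\ge\lambda(H-n)$, which gives the first claim.

Conditioned on its private randomness and on the trace up to slot $1-d$, any admissible policy is a policy for the epoch. This gives \eqref{eq:lower}.

The initial users cost at most $n^4$ in expectation over all time. The other users who arrived before an epoch cost at most
\[
\sum_b\mu_b\sum_{t\ge1}\sum_{k\ge t}(k+1)\rho_b^k\le2\lambda n^2\le\eps\lambda H/2
\]
during it. Finally, at most $d+H$ slots lie outside completed epochs. Each costs at most $n^3$, since $\E A_b(t+1)\le\rho_b\E A_b(t)+N_{\max}$.
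\end{IEEEproof}

\section{Limits of the Randomized Benchmark}\label{sec:bench}
A stationary randomized policy draws its broadcast set independently in each slot, with marginals $\eta_b$. By~\cite[Theorem~2]{ma}, the best such policy has average cost
\[
\CR=\min_{\boldsymbol\eta\in[0,1]^B,\ \sum_b\eta_b\le K}\ \sum_b\frac{\lambda_b}{1-\rho_b+\rho_b\eta_b}.
\]
This benchmark is never optimal when bandwidth is scarce, and the gap can be large.

\begin{proposition}\label{prop:gap}
If $K<B$, there are instance-dependent constants $g>0$ and $g'$ with $J_T^*\le T(\CR-g)+g'$ for all $T$.
\end{proposition}

\begin{proposition}\label{prop:bad}
For every $m\ge1$ there is an instance with $B=m+1$ independent areas and $K=d=1$ that has the following properties. A policy using only the delayed counts has average sum AoI at most $13$. LocMW with known parameters has average sum AoI at least $\sqrt m/25$. Finally, $\CR\ge m$.
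\end{proposition}
\begin{IEEEproof}
Both propositions are proved in Appendix~\ref{app:bench}.
\end{IEEEproof}

Since $C^{\mathrm{LB}}\ge\CR/2$, Proposition~\ref{prop:bad} also shows that $C^{\mathrm{LB}}$ need not be a lower bound once the mean-field assumption is dropped. A different relaxation is required.

\section{A Convex Relaxation}\label{sec:relax}
\subsection{Blocks and Plans}
We cut the epoch into \emph{blocks} of $L$ slots. In the \emph{wide} case $K>\eps^{-3}$, we take $L=1$. In the \emph{narrow} case $K\le\eps^{-3}$, we draw $h$ uniformly from $\{1,\dots,h_0\}$ and take $\ell=\ell_h$ and $L=\ell^7$.

A block has $KL$ broadcast \emph{positions}. A \emph{plan} is an admissible policy that uses at most $(1-\eps)KL$ of them in every block.

\begin{lemma}\label{lem:thin}
Any admissible policy can be thinned into a plan, in a way that does not depend on $h$, while multiplying $J$ by at most $1+5\eps$.
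\end{lemma}
\begin{IEEEproof}
Run the policy virtually. In the wide case, delete $\lceil\eps K\rceil$ random positions of each slot. In the narrow case, split the epoch into groups of $1/\eps$ consecutive slots and delete one random slot from each. Any $k$ given broadcasts of one area are all deleted with probability at most $(2\eps)^k$.

Suppose the original broadcasts cut a user's stay into pieces of $x_1,x_2,\dots$ slots, at cost $\sum_jx_j(x_j+1)/2$. The expected increase is at most
\[
\sum_{j<k}(2\eps)^{k-j}x_jx_k\le\frac{2\eps}{1-2\eps}\sum_jx_j^2\le\frac{5\eps}2\sum_jx_j^2,
\]
as required.
\end{IEEEproof}

Let $\sigma^*$ be the thinned optimal policy, so that $J(\sigma^*)\le(1+5\eps)V$. It is used only in the analysis.

\subsection{The Relaxed Objective}
We give each plan $\sigma$ a local cost $c_j^\sigma\ge0$ and indicators $y_{b,j}^\sigma\in\{0,1\}$ for each block $j$. They depend only on the trace and on the plan's decisions in block $j$. Each user also receives an interval $\mathcal J_i$ of blocks.

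In the wide case, $c_j^\sigma=0$, $y_{b,j}^\sigma=u_b(j)$ and $\mathcal J_i=D_i$. We also set $\chi=0$.

In the narrow case, call each nonempty intersection of some $D_i$ with a block a \emph{visit}. Let $\iota_b$ be the expected number of visits in area $b$. Let $\chi_b$ be the expected number of pairs $(i,I)$ such that $b(i)=b$, $I\sqsubseteq D_i$, and $I$ meets more than one block.

At the start of the epoch the BS estimates all the numbers $\chi_b$ and $\ell^2\iota_b$ by simulation, with total mean absolute error at most $1$. Area $b$ is \emph{transient} if its estimate of $\chi_b$ is the smaller of the two, and \emph{persistent} otherwise. Let $\chi$ be the sum of $\chi_b$ over transient areas.

A plan's first broadcast of a persistent area in a block is called \emph{released}. All its other broadcasts are \emph{direct}. We now define the three objects.
\begin{itemize}
\item $y_{b,j}^\sigma=1$ if $\sigma$ has a released broadcast of $b$ in block $j$.
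\item $\mathcal J_i$ consists of the blocks contained in $D_i$ if $b(i)$ is persistent. Otherwise it is empty.
\item $c_j^\sigma$ is a sum over the visits in block $j$. Each visit contributes the number of its nonempty subintervals with no direct broadcast of its area. A visit in a persistent area also contributes $R(p_{ij}^2+s_{ij}^2)$. Here $p_{ij}$ and $s_{ij}$ are the lengths of its longest prefix and suffix with no such broadcast.
\end{itemize}

A \emph{mixture} $\alpha$ is a convex combination, with deterministic weights $\alpha_\sigma$, of plans that run on the same trace. Write
\[
c^\alpha=\sum_\sigma\alpha_\sigma\sum_jc_j^\sigma,\qquad
y_b^\alpha(I)=\sum_\sigma\alpha_\sigma\sum_{j\in I}y_{b,j}^\sigma .
\]
The relaxed objective is the convex function
\begin{equation}\label{eq:F}
F(\alpha)=\bar N+\E\Big[c^\alpha+L^2\sum_i\sum_{I\sqsubseteq\mathcal J_i}\big(1-y^\alpha_{b(i)}(I)\big)^+\Big].
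\end{equation}
The expectation is over the trace and the plans' randomness, with $h$ and the classification of the areas fixed.

\begin{lemma}\label{lem:relax}
Every plan satisfies $F(\sigma)\le(16R+17)J(\sigma)$. On average over $h$ and the classification, $F(\sigma^*)+\chi\le(1+\mathcal O(\eps))V$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:relax}.
\end{IEEEproof}

\textbf{Insights:} \textit{The two terms of \eqref{eq:F} are realized in different ways. The linear term accounts for short silences, and is achieved by following one random plan for a whole block. The convex term accounts for long silences, and needs evenly spaced broadcasts. The released positions supply the bandwidth for those broadcasts.}

\section{The LocMix Policy}\label{sec:policy}
\subsection{The LocMix Framework}
We first describe one epoch, assuming a sampler that draws from $\mathsf P(\cdot\mid\mathbf N)$. All plans run virtually, and only Step~4 transmits.

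\textbf{\textit{Step 1. Prediction by Simulation:}}
Suppose some plans have been built, each drawing fresh random bits in every slot. The \emph{outcome} consists of the trace and all these bits. Let $\mathcal G_t$ be generated by the trace up to slot $t-d$ and the bits up to slot $t$. To sample the outcome given $\mathcal G_t$, the BS continues the trace with the sampler and runs the existing plans on the continuation with fresh bits.

\begin{lemma}\label{lem:sample}
Suppose the existing plans run in time $\poly$. Let $f$ be a function of the outcome that is bounded by $\poly$ and computable in time $\poly$. Each of the following tasks takes time $\poly$, for any prescribed accuracy $1/\poly$.
\begin{enumerate}
\item Estimate $\E[f\mid\mathcal G_t]$ in slot $t$, with that mean absolute error.
\item In the narrow case, let $f$ also depend on a new plan's decisions in one block. Make these decisions online so that $\E f$ is within that accuracy of its minimum over all $\mathcal G_t$-adapted decisions allowed to a plan.
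\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:start}.
\end{IEEEproof}

\textbf{\textit{Step 2. Warm Start:}}
Consider the following virtual policy. Let $x_i(t)$ count the slots up to and including $t$ in which user $i$ was present, after the policy's last broadcast of $b(i)$ before $t$. Put $Q_b(t)=\sum_{i:b(i)=b}x_i(t)^2$, including users who have left. The policy broadcasts the $K$ areas with the largest estimates of $\E[Q_b(t)\mid\mathcal G_t]$. The mean absolute errors of these estimates sum to at most $1$ over the epoch. Let $\sigma_0$ be its thinned version.

\begin{lemma}\label{lem:start}
$J(\sigma_0)\le11V$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:start}.
\end{IEEEproof}

\textbf{\textit{Step 3. Greedy Mixing:}}
Set
\[
\theta=\frac{\eps}{200L},\qquad\delta=\theta^2,\qquad k_0=\frac{R+L}{\eps\delta},
\]
and let $q(x)=\min\{1,(1+\theta-x)^+/\theta\}$. Starting from $\alpha_0=\sigma_0$, define
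\[
\alpha_{k+1}=(1-\delta)\alpha_k+\delta\sigma_{k+1}.
\]
The plan $\sigma=\sigma_{k+1}$ is built block by block. In block $j$ it uses the weights
\begin{multline}\label{eq:weight}
W_{b,j}=L^2\sum_{i:b(i)=b}\ \sum_{I\sqsubseteq\mathcal J_i:\,j\in I}
q\Big((1-\delta)y_b^{\alpha_k}(I)\\
+\delta\,y_b^{\sigma}\big(I\cap[1,j-1]\big)+\delta\Big).
\end{multline}
They depend on the outcome and on the plan's decisions in earlier blocks, which are already fixed. The plan chooses its decisions in block $j$ to minimize
\begin{equation}\label{eq:greedy}
\E\Big[c_j^\sigma-\sum_bW_{b,j}\,y_{b,j}^\sigma\Big]
\end{equation}
to within $1/H$. In the narrow case this is the second task of Lemma~\ref{lem:sample}. In the wide case it suffices to select the $\lfloor(1-\eps)K\rfloor$ largest estimates of $\E[W_{b,j}\mid\mathcal G_j]$. Finally, let $\bar\alpha=k_0^{-1}\sum_{k=1}^{k_0}\alpha_k$.

\begin{lemma}\label{lem:mix}
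$F(\bar\alpha)\le(1+\eps)F(\sigma^*)+\mathcal O(\eps)V$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mix}.
\end{IEEEproof}

\textbf{\textit{Step 4. Online Rounding:}}
Draw independent offsets $U_b$, uniform on $[0,1)$. Area $b$ issues a \emph{request} in block $j$ if
\[
\lfloor U_b+y_b^{\bar\alpha}([1,j])\rfloor>\lfloor U_b+y_b^{\bar\alpha}([1,j-1])\rfloor .
\]
Requests join a first-in-first-out queue that is empty when the epoch begins. Serving a request means broadcasting its area.
\begin{itemize}
\item In the wide case, requests join at the start of their slot, and all $K$ positions serve the queue.
\item In the narrow case, requests join at the end of their block. For each block the BS independently draws one plan according to $\bar\alpha$ and transmits that plan's direct broadcasts. All other positions serve the queue.
\end{itemize}
If two positions of a slot name the same area, it is broadcast once. The resulting policy is admissible.

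\begin{lemma}\label{lem:round}
Given $h$ and the classification, the transmitted schedule has $J\le F(\bar\alpha)+\chi+\mathcal O(\eps)V$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:round}.
\end{IEEEproof}

\noindent\textbf{Computational Complexity.}
Running $\sigma_{k+1}$ through an epoch takes $\poly$ runs of $\sigma_0,\dots,\sigma_k$ on simulated traces, plus $\poly$ other operations. Since $k_0$ is bounded in terms of $\eps$ alone, an entire epoch takes time $\poly$. The degree is $\mathcal O(\eps^{-3})$ in the wide case. In the narrow case it is doubly exponential in a power of $1/\eps$.

\subsection{Performance Guarantee}
We begin with a known law.

\begin{theorem}\label{thm:known}
Consider the model of Section~\ref{sec:model}, with delayed per-user reports and a sampler for $\mathsf P$. For every fixed $\eps>0$, LocMix uses $\poly$ operations per slot and satisfies, for all $T$,
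\[
J_T(\mathrm{LocMix})\le(1+\eps)J_T^*+\poly .
\]
\end{theorem}
\begin{IEEEproof}
Combine Lemmas~\ref{lem:round} and~\ref{lem:mix}, average over $h$ and the classification, and apply Lemma~\ref{lem:relax}. For every state $z$, this gives
\begin{equation}\label{eq:epochbound}
J(\mathrm{LocMix})\le(1+\mathcal O(\eps))V(z).
\end{equation}
Now apply \eqref{eq:lower} and \eqref{eq:upper}, and rescale $\eps$.
\end{IEEEproof}

When $\mathsf P$ is unknown, past reports replace the sampler. Let $M=\poly$ bound the number of transitions simulated in an epoch. The fresh users of an epoch always cost at most $Y_{\max}=n^2H^2$. Put $\Gamma=Y_{\max}^2(S+n^2)$.

The BS stores the first $\Gamma M$ observed draws of each context, in $\Gamma$ batches of $M$ draws. A context is \emph{incomplete} until all of these have been observed. In each epoch the BS picks one batch index uniformly at random, and answers successive sampler calls with successive entries of that batch. If a call needs a context that was incomplete when the epoch began, the BS idles for the rest of the epoch.

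\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model}, with delayed per-user reports and an unknown law with $S$ contexts. For every fixed $\eps>0$, LocMix uses $\poly$ operations per slot and $S^2\,\poly$ memory, and satisfies, for all $T$,
\begin{equation}\label{eq:main}
J_T(\mathrm{LocMix})\le(1+\eps)J_T^*+S^2\,\poly .
\end{equation}
In the factored case, the memory and the additive term are $\poly$.
\end{theorem}
\begin{IEEEproof}
The table has $S\Gamma M$ entries. Its addresses have $\poly$ bits, since at most $(B+1)(N_{\max}+1)^B$ contexts can ever be used. This gives the resource bounds.

Generate the real trace by giving each context an i.i.d.\ sequence of draws, read in order. The first $\Gamma M$ entries of all the sequences, whether or not they are ever read, form i.i.d.\ batches $\mathcal D_1,\dots,\mathcal D_\Gamma$.

Let $v(z,\mathcal U,\mathcal D)$ be the expected cost of the fresh users in an epoch with state $z$, incomplete set $\mathcal U$ and batch $\mathcal D$, when the trace is drawn independently of $\mathcal D$. It depends on $\mathcal D$ only through the complete contexts. When a real epoch begins, those entries have already been observed, and the rest of the trace has the law determined by $z_e$. Hence
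\[
\E Y_e=\E\Big[\frac1\Gamma\sum_{r=1}^{\Gamma}v(z_e,\mathcal U_e,\mathcal D_r)\Big].
\]

Let $\bar v(z,\mathcal U)=\E v(z,\mathcal U,\mathcal D_1)$. There are at most $\exp(S+n^2)$ pairs $(z,\mathcal U)$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\begin{multline*}
\E\max_{z,\mathcal U}\Big[\frac1\Gamma\sum_rv(z,\mathcal U,\mathcal D_r)-\bar v(z,\mathcal U)\Big]\\
\le Y_{\max}\sqrt{\frac{S+n^2}{2\Gamma}}\le1 .
\end{multline*}
Therefore $\E Y_e\le\E\bar v(z_e,\mathcal U_e)+1$, even though $z_e$ and $\mathcal U_e$ depend on the stored data.

The quantity $\bar v(z,\mathcal U)$ is the cost of LocMix with an exact sampler, stopped at the first call that needs a context in $\mathcal U$. Let $\psi(z,\mathcal U)$ be the probability that a real trace started from $z$ uses such a context between slots $1-d$ and $H$.

Given $h$, the branching pattern of the simulations is fixed in advance (Appendix~\ref{app:start}), and decisions do not affect the trace. Each simulated transition thus starts from a state with the same law as the real state in the same slot. By a union bound, the run stops with probability at most $M\psi(z,\mathcal U)$. With \eqref{eq:epochbound}, we obtain
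\[
\bar v(z,\mathcal U)\le(1+\mathcal O(\eps))V(z)+Y_{\max}M\psi(z,\mathcal U).
\]

Finally, $\sum_e\E\psi(z_e,\mathcal U_e)$ is the expected number of epochs whose window from slot $1-d$ to slot $H$ uses an initially incomplete context. Each such window contains one of the first $\Gamma M$ uses of some context. A transition lies in at most two windows, so this sum is at most $2S\Gamma M$. Since $1\le\eps V$,
\[
\sum_e\E Y_e\le(1+\mathcal O(\eps))\sum_e\E V(z_e)+2Y_{\max}S\Gamma M^2 .
\]
Lemma~\ref{lem:epoch} and a rescaling of $\eps$ give \eqref{eq:main}.
\end{IEEEproof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, the time-average sum AoI of LocMix is at most $(1+\eps)C^*$. If $K<B$ and $\eps$ is below a positive instance-dependent threshold, then
\[
\big[J_T(\mathrm{LocMix})-T\CR\big]^+
\]
is bounded in $T$ and equals zero for all large $T$.
\end{corollary}
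\begin{IEEEproof}
The first claim follows from $\limsup_TJ_T^*/T\le C^*$. For the second, take $g$ from Proposition~\ref{prop:gap}. If $\eps\le g/\CR$, then $(1+\eps)(\CR-g)<\CR$, and \eqref{eq:main} gives the claim.
\end{IEEEproof}

\begin{remark}
If $(\rho_b,\mu_b)$ are known, the warm start alone needs only the sums kept in~\cite{ma}. Taken over all users, $Q_b(t)$ is the sum of $2A_b-N_b$ over the slots since the last broadcast, so the linear recursion of~\cite{ma} predicts it exactly. Inequality \eqref{eq:lwf} with $\Delta=0$ then gives $J_T\le6J_T^*$ for the unthinned policy. We do not prove a factor $1+\eps$ under this restricted feedback.
\end{remark}

\section{Conclusion}\label{sec:end}
For bounded Markov INAR(1) demand and delayed per-user reports, the minimum AoI of a CP system can be approximated within any fixed factor $1+\eps$, with computation per slot polynomial in the numerical parameters. This holds for every bandwidth and under arbitrary correlation, and learning the law adds a cost that does not grow with the horizon. It remains open whether the degree of the polynomial can be made independent of $\eps$, and whether the same factor is attainable from aggregate reports alone.

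\appendices

\section{Proofs of Propositions \ref{prop:gap} and \ref{prop:bad}}\label{app:bench}
Let $\boldsymbol\eta$ be the optimal marginals, and let $\beta_b=1/(1-\rho_b+\rho_b\eta_b)\in[1,n]$.

\emph{Proposition~\ref{prop:gap}.}
Under any admissible policy,
\[
\E A_b(t+1)=\rho_b\E[(1-u_b(t))A_b(t)]+\E N_b(t+1).
\]
Multiply by $\beta_b$ and sum over $b$ and $t$. Since $\E A_b(t)$ is bounded and $\E N_b(t)\to\lambda_b$ geometrically,
\begin{equation}\label{eq:drift}
J_T=T\CR-\sum_{t\le T,\,b}\beta_b\rho_b\E[(u_b(t)-\eta_b)A_b(t)]
\end{equation}
up to a term bounded in $T$.

The optimal randomized policy draws some nonempty set $\mathcal K\ne\mathcal B$ with positive probability. Fix $b\in\mathcal K$ and $b'\notin\mathcal K$, and choose $m>d$ with $\rho_{b'}^{d+1}m\ge n^2+1$. Follow the randomized policy, with one exception. In a slot $t$ divisible by $2m$, broadcast $b'$ in place of $b$ if both of the following hold:
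\begin{itemize}
\item the draws in slots $t-m,\dots,t$ all equal $\mathcal K$;
\item some user who entered $b'$ in slot $t-m$ is present in slot $t-d$.
\end{itemize}
This event has probability at least $\Pr[\mathcal K]^{m+1}\mu_{b'}\rho_{b'}^m/N_{\max}$. On it, $A_b(t)\le n$, while $A_{b'}(t)$ has conditional mean at least $\rho_{b'}^dm$.

The unmodified draw in slot $t$ is independent of the current AoI, so it contributes zero to the sum in \eqref{eq:drift}. Each exchange contributes at least $1$ in conditional expectation. The sum therefore grows linearly in $T$, which proves the proposition.

\emph{Proposition~\ref{prop:bad}.}
Take areas $0,\dots,m$ with $\lambda_0=1$ and $\lambda_b=1/m$ for $b\ge1$. In each area and slot, draw an index uniformly from $\{1,\dots,N_{\max}\}$. The user with that index, if there is one, leaves. Independently, one user arrives with probability $\mu_b=\lambda_b/N_{\max}$.

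Then $\rho_b=\rho=1-1/N_{\max}$, and the population bound holds. By detailed balance, $N_b$ has stationary law $\mathrm{Bin}(N_{\max},\mu_b)$. Let $N_{\max}\to\infty$ with $m$ fixed. The stationary populations tend to independent Poisson variables, and the probability of any arrival or departure in a window of fixed length tends to zero. Also $\CR\to(1+\sqrt m)^2$ and $\beta_b/\beta_0\to\sqrt m$ for $b\ge1$.

LocMW broadcasts the area that maximizes $\beta_b\rho Z_b(t)$, where $Z_b(t)=\E[A_b(t)\mid\mathcal F_{t-1}]$. With limiting probability $e^{-1}(1-e^{-1})>0.23$, a given window has no arrival or departure, exactly one user in area $0$, and a user in some area $b\ge1$. After the first slot of such a window, $Z_0(t)\le A_0(t)$ and $Z_b(t)\ge\rho$. For large $N_{\max}$, area $0$ is thus broadcast only when $A_0(t)\ge\sqrt m/2$. Its average AoI over a long enough window is at least $\sqrt m/5$. This gives the bound $\sqrt m/25$.

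The competing policy tosses a fair coin in each slot. On heads it broadcasts a uniformly random area. On tails it chooses uniformly among the areas reported nonempty, if there are any. Let $N=\sum_bN_b(t)$. Given the trace, every user has expected AoI at most $2B$. If the last $w$ slots saw no arrival or departure, this improves to $2N+2B(1-1/(2B))^{w-1}$.

Let $N_{\max}\to\infty$ and then $w\to\infty$. By Cauchy--Schwarz, windows with an arrival or departure contribute nothing in the limit. The limiting average cost is therefore at most $2\E N^2=12$, since $N$ tends to a Poisson variable with mean $2$. A large enough $N_{\max}$ gives all three claims.

\section{Proof of Lemma \ref{lem:relax}}\label{app:relax}
In the wide case $F(\sigma)=J(\sigma)$ by \eqref{eq:count}, and both claims follow. Consider the narrow case, with silence referring to all broadcasts of $\sigma$.

\emph{Comparison with $J$.}
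For a visit in a persistent area, let $r\ge0$ be the length of its longest silent subinterval. An interval of the visit with no direct broadcast contains at most one broadcast, so $p_{ij},s_{ij}\le2r+1$. If such an interval is not silent, it contains the area's first broadcast of the block. It then lies in the prefix of length $p_{ij}$, so there are at most $p_{ij}^2$ such intervals.

Next, take $I\sqsubseteq\mathcal J_i$ with $y^\sigma_{b(i)}(I)=0$. If $I$ has at least two blocks, its weight $L^2$ in \eqref{eq:F} equals the number of silent intervals that start in its first block and end in its last. If $I$ is a single block, its weight is $L^2=r^2$. Comparing with \eqref{eq:count},
\begin{equation}\label{eq:visits}
F(\sigma)\le J(\sigma)+(2R+2)\,\E\sum(2r+1)^2,
\end{equation}
where the sum is over visits in persistent areas.

A visit contains at least $r(r+1)/2$ silent intervals, and the expected number of visits is at most $\bar N$. Since $(2r+1)^2=8\cdot r(r+1)/2+1$, the last expectation is at most $8J(\sigma)$. This proves the first claim.

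For the second claim, take $\sigma=\sigma^*$ and use
\[
(2r+1)^2\le9\ell^2+9r^2\mathbf 1\{r>\ell\}.
\]

\emph{Long silences.}
Consider a maximal silent interval of some $D_i$, with length $x$. Its intersections with the blocks have lengths at most $\min\{x,L\}$, and these lengths sum to $x$. It therefore contributes at most $x\min\{x,\ell_{h+1}\}\mathbf 1\{x>\ell_h\}$ to $\sum r^2\mathbf 1\{r>\ell\}$.

Sum this bound over $h$. The last nonzero term is at most $x^2$. The earlier terms equal $x\ell_{h+1}$ with $\ell_{h+1}<x$, and they grow at least geometrically with ratio $2$. The total is thus at most $3x^2$. The plan $\sigma^*$ does not depend on $h$, and $\E\sum x^2\le2J(\sigma^*)$. On average over $h$,
\begin{equation}\label{eq:long}
\E\sum r^2\mathbf 1\{r>\ell\}\le\frac{6J(\sigma^*)}{h_0}\le\frac{9\eps V}R .
\end{equation}

\emph{Short silences and transient areas.}
In area $b$, the expected number of users with $[s,t]\subseteq D_i$ is at most $\lambda_b\rho_b^{t-s+1}$. We sum this over the intervals that cross each block boundary. Also, every visit begins at an arrival or at the first slot of a block. Hence
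\[
\chi_b\le\frac{\lambda_bH}{L(1-\rho_b)^2},\qquad
\iota_b\le\lambda_bH\Big(1-\rho_b+\frac1L\Big).
\]
If $1-\rho_b\ge\ell^{-3}$, then $\chi_b\le\lambda_bH/\ell$. Otherwise $\ell^2\iota_b\le2\lambda_bH/\ell$. The classification selects the smaller of these two quantities up to the estimation error, so on average
\begin{equation}\label{eq:short}
\chi+\ell^2\sum_{b\text{ persistent}}\iota_b\le\frac{2\lambda H}{\ell_1}+1\le\frac{5\eps V}R .
\end{equation}
Substituting \eqref{eq:long} and \eqref{eq:short} into \eqref{eq:visits} proves the second claim.

\section{Proofs of Lemmas \ref{lem:sample} and \ref{lem:start}}\label{app:start}
\emph{Lemma~\ref{lem:sample}.}
Let $|f|\le f_{\max}$. The mean of $m$ conditional samples has mean absolute error at most $f_{\max}/\sqrt m$. This settles the first task.

For the second task we use sparse sampling~\cite{kmn}. A slot offers $a\le(B+1)^K$ actions. To estimate the value of an action, sample the next slot's information $m$ times. For each sample, recursively estimate the values of all actions and take the smallest feasible one. Then average the $m$ results. In the last slot of the block, average $f$ over $m$ complete outcomes.

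The mean absolute error $e_r$ with $r$ slots remaining satisfies $e_r\le f_{\max}/\sqrt m+ae_{r-1}$, with $e_0=0$. Acting greedily on fresh estimates in each slot loses at most $2aLe_L$ in total. Since $K$ and $L$ are bounded in terms of $\eps$, a polynomial $m$ suffices, and the tree has $(am)^L=\poly$ leaves.

We expand all actions, feasible or not, with a fixed number of samples. The branching pattern then does not depend on the data.

\emph{Lemma~\ref{lem:start}.}
Let $\mathbf u$ be the policy of Step~2 before thinning, with cost $J$, and let $\mathbf u^*$ be a deterministic optimal policy. Put $J'=J-\bar N/2$ and $V'=V-\bar N/2$. Each policy's broadcasts cut the users' stays into pieces. The expected sum of the squared piece lengths is $2J'$ for $\mathbf u$ and $2V'$ for $\mathbf u^*$.

At a broadcast of $\mathbf u$, the quantity $Q_b(t)$ sums the squared lengths of the pieces since the previous broadcast. Thus $\E\sum_{t,b}u_b(t)Q_b(t)\le2J'$. Since $\mathbf u^*(t)$ is feasible and $\mathcal G_t$-measurable, the greedy choice gives
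\[
\E\sum_{t,b}u_b^*(t)Q_b(t)\le2J'+\Delta,
\]
where $\Delta\le1$ is the total estimation error.

Take a piece of $\mathbf u^*$ with $x$ slots that follows a broadcast in slot $t$, when the user was already present. Under $\mathbf u$, the user's AoI in slot $t$ is $x_i(t)$, so the piece costs at most $x(x+1)/2+x\,x_i(t)$. A user's first piece costs at most $x(x+1)/2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lwf}
J'\le V'+\sqrt{2V'(2J'+\Delta)} .
\end{equation}
Since $\Delta\le V'$, this implies $J'\le7V'$ and hence $J\le7V$. Lemma~\ref{lem:thin} completes the proof.

\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}
We abbreviate $L^2\sum_i\sum_{I\sqsubseteq\mathcal J_i}$ by $\sum'$ and omit the arguments $b(i)$ and $I$ inside this sum. Define $G(\alpha)=\E\sum'\mathbf 1\{y^\alpha\le2\}$.

\emph{A counting bound.}
We claim that
\begin{equation}\label{eq:double}
G(\alpha)\le18F(\alpha)+9LV.
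\end{equation}
This bound is what makes the number of rounds independent of $n$.

Fix a user with $m=|\mathcal J_i|\ge1$, and let $s=\sum_{I\sqsubseteq\mathcal J_i}(1-y^\alpha(I))^+$. The numbers $y^\alpha(I)$ are the pairwise differences of $m+1$ nondecreasing partial sums. Let $m_r$ of these sums lie in the bin $[r/2,(r+1)/2)$.

Each pair in a common bin contributes at least $1/2$ to $s$, so $\sum_rm_r^2\le m+1+4s$. A pair at distance at most $2$ lies in bins whose indices differ by at most $4$. The number of such pairs is at most $\frac92\sum_rm_r^2\le9m+18s$. Since $L\,\E\sum_i|\mathcal J_i|\le\bar N\le V$, we obtain \eqref{eq:double}.

\emph{A scalar inequality.}
For all $y,y^*\ge0$,
\begin{multline}\label{eq:scalar}
y\,q((1-\delta)y)-y^*q(y+\delta)\\
\le(1-y^*)^+-(1-y)^++5\theta\,\mathbf 1\{y\le2\}.
\end{multline}
To see this, put $q_1=q((1-\delta)y)$ and $q_2=q(y+\delta)$. Both vanish if $y>2$. For $y\le2$, write the left side as
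\[
(1-y^*)q_2+(q_1-q_2)+(y-1)q_1 .
\]
The first term is at most $(1-y^*)^+$, and the second is at most $3\delta/\theta=3\theta$. The third equals $-(1-y)$ if $y\le1$. If $y>1$, it is at most $2\theta$, because $q_1>0$ forces $y-1<\theta+2\delta$.

\emph{One round.}
Let $\phi(x)=\int_x^\infty q(t)\,dt$. Since $q$ is nonincreasing, for $x\le x'$ we have
\begin{equation}\label{eq:convex}
(x'-x)q(x')\le\phi(x)-\phi(x')\le(x'-x)q(x).
\end{equation}
For any nonnegative combination $\alpha$ of plans, let $\Psi(\alpha)=\E[c^\alpha+\sum'\phi(y^\alpha)]$. Set $\Phi_k=\Psi((1-\delta)\alpha_k)\ge0$. Write $\sigma=\sigma_{k+1}$, and let $(c,y)$ and $(c^*,y^*)$ belong to $\alpha_{k+1}$ and $\sigma^*$, respectively.

Add $\delta\sigma$ to $(1-\delta)\alpha_k$ one block at a time. By \eqref{eq:weight} and the first inequality in \eqref{eq:convex},
\[
\Psi(\alpha_{k+1})-\Phi_k\le\delta\sum_j\E\Big[c_j^\sigma-\sum_bW_{b,j}y_{b,j}^\sigma\Big].
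\]
For each value of its private bits, the decisions of $\sigma^*$ in block $j$ are a feasible choice in \eqref{eq:greedy}. We may therefore replace $(c_j^\sigma,y_{b,j}^\sigma)$ by $(c_j^*,y_{b,j}^*)$, keeping the same weights, at a loss of $1/H$ per block.

On every outcome, the argument of $q$ in \eqref{eq:weight} is at most $y(I)+\delta$. Since $q$ is nonincreasing, it follows that
\[
\Psi(\alpha_{k+1})-\Phi_k\le\delta\,\E\Big[c^*-{\sum}'y^*q(y+\delta)\Big]+\delta .
\]
The second inequality in \eqref{eq:convex} gives
\[
\Phi_{k+1}-\Psi(\alpha_{k+1})\le\delta\,\E\Big[-c+{\sum}'y\,q((1-\delta)y)\Big].
\]
Add these two bounds and apply \eqref{eq:scalar} and \eqref{eq:double}:
\begin{multline}\label{eq:round}
\frac{\Phi_{k+1}-\Phi_k}\delta\le F(\sigma^*)-(1-90\theta)F(\alpha_{k+1})\\
+45\theta LV+1 .
\end{multline}

\emph{Summation.}
We have $\phi((1-\delta)y)\le2\cdot\mathbf 1\{y\le2\}$, so $\Phi_0\le F(\sigma_0)+2G(\sigma_0)$. By \eqref{eq:double} and Lemmas~\ref{lem:relax} and~\ref{lem:start}, $\Phi_0=\mathcal O(R+L)V$. Average \eqref{eq:round} over $k=0,\dots,k_0-1$ and use the convexity of $F$:
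\[
(1-90\theta)F(\bar\alpha)\le F(\sigma^*)+45\theta LV+1+\frac{\Phi_0}{\delta k_0}.
\]
The last three terms are $\mathcal O(\eps)V$, and $90\theta\le\eps/2$. This proves the lemma.

\section{Proof of Lemma \ref{lem:round}}\label{app:round}
Condition on the outcome, so that $y=y^{\bar\alpha}$ is fixed. The number of requests of area $b$ in an interval $I$ of blocks is $\lfloor y_b(I)\rfloor$ or $\lceil y_b(I)\rceil$. It has mean $y_b(I)$ and variance at most $y_b(I)$, and it is zero with probability $(1-y_b(I))^+$. These counts are independent across areas.

Consider the first request that $b$ issues in block $j$ or later. Let $w_{b,j}$ be the number of blocks at whose end it is in the queue, with $w_{b,j}=0$ if there is no such request. If an interval of blocks starts at $j$ and contains a request of $b$ but no broadcast of $b$, then that first request is still waiting at the interval's end. There are thus at most $w_{b,j}$ such intervals.

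\emph{Queueing delay.}
Condition also on $U_b$ and, in the narrow case, on the plan drawn for block $j$. This fixes the block $j_1$ in which the request is issued. We claim that, under this conditioning,
\begin{equation}\label{eq:delay}
\E w_{b,j}\le
\begin{cases}
128\eps^2,&\text{wide case},\\
128\eps^{-4},&\text{narrow case}.
\end{cases}
\end{equation}
Suppose the request is waiting at the end of block $j_2\ge j_1$. Let $j_0\le j_1$ be the block whose requests opened the current busy period, and put $m=j_2-j_0+1$. Then blocks $j_0,\dots,j_2$ issued more requests than the number of positions offered to the queue during that period.

We bound the probability of this event for fixed $j_0$ and $j_2$. If $Y$ is a sum of independent variables, each within $1$ of its mean, then the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
\begin{equation}\label{eq:chernoff}
\Pr[Y>0]\le\exp\Big(\frac\eps4\E Y+\frac{\eps^2}{16}\operatorname{Var}Y\Big).
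\end{equation}

In the wide case, let $Y$ be the number of requests minus $Km$. Then $\E Y\le1-\eps Km$, where the $1$ accounts for the fixed offset, and $\operatorname{Var}Y\le Km$. By \eqref{eq:chernoff}, $\Pr[Y>0]\le2e^{-\eps^2Km/8}$.

In the narrow case, a block $j'$ with drawn plan $\sigma$ offers at least $\eps KL+\sum_{b'}y_{b',j'}^\sigma$ positions to the queue. Subtract these amounts for $j_0<j'\le j_2$ from the number of requests, divide by $KL$, and call the result $Y$.

Before conditioning on $U_b$ and on the draw in block $j$, each block has the same expected number of requests as of released broadcasts. The unmatched block $j_0$, the fixed offset and the fixed draw each add at most $1$ to $\E Y$. Thus $\E Y\le3-\eps(m-1)$ and $\operatorname{Var}Y\le2m$. By \eqref{eq:chernoff}, $\Pr[Y>0]\le2e^{-\eps^2m/8}$.

At most $m$ pairs $(j_0,j_2)$ correspond to each $m$. Since $\sum_{m\ge1}me^{-xm}\le x^{-2}$, and $K>\eps^{-3}$ in the wide case, \eqref{eq:delay} follows.

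\emph{Cost in the wide case.}
We count silent intervals as in \eqref{eq:count}. Those with no request are bounded in expectation by the convex term of \eqref{eq:F}. By \eqref{eq:delay}, those with a request number at most $128\eps^2\bar N$ in expectation.

\emph{Cost in the narrow case.}
Let $p_{ij}$, $s_{ij}$ and $c_j$ refer to the plan drawn for block $j$. The silent intervals of $D_i$ under the transmitted schedule fall into four classes.
\begin{enumerate}
\item An interval inside one block contains no direct broadcast, so it is counted by the first part of $c_j$.
\item The remaining intervals of transient areas number at most $\chi$ in expectation.
\item In a persistent area, the intervals that meet exactly the blocks $j$ and $j+1$ number at most $s_{ij}p_{i,j+1}\le(s_{ij}^2+p_{i,j+1}^2)/2$.
\item Any other interval meets at least three blocks. Its interior blocks form some $I\sqsubseteq\mathcal J_i$ with no broadcast of $b(i)$, and each such $I$ arises from at most $L^2$ intervals.
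\end{enumerate}
In the fourth class, the intervals $I$ with no request are bounded in expectation by the convex term of \eqref{eq:F}. An interval $I$ in this class that starts at block $j$ forces $p_{ij}=L$. Those that start at $j$ and contain a request therefore contribute at most $w_{b(i),j}\,p_{ij}^2$. The conditioning in \eqref{eq:delay} fixes $p_{ij}$, so their expected contribution is at most $(R-1)\E p_{ij}^2$.

This amount and the third class are together covered by the terms $R(p_{ij}^2+s_{ij}^2)$ of $c_j$. Finally, the average of $\sum_jc_j$ over the drawn plans is $c^{\bar\alpha}$. Hence $J\le F(\bar\alpha)+\chi$, which completes the proof.

\begin{thebibliography}{99}
\bibitem{ma} Y. Ma, Z. Zhao, Z. Fang, H. An, X. Chen, and Y. Fang, ``Update the unseen only: Minimizing AoI for collaborative perception through online learning,'' arXiv:2607.20967, 2026.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, 2018.
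\bibitem{ksy} C. Kenyon, N. Schabanel, and N. Young, ``Polynomial-time approximation scheme for data broadcast,'' in \emph{Proc. ACM STOC}, 2000.
\bibitem{atay} E. U. Atay, I. Kadota, and E. Modiano, ``Aging bandits: Regret analysis and order-optimal learning algorithm for wireless networks with stochastic arrivals,'' arXiv:2012.08682, 2020.
\bibitem{abd} M. A. Abd-Elmagid, M. Shi, E. Ekici, and N. B. Shroff, ``Online learning for optimizing AoI-energy tradeoff under unknown channel statistics,'' arXiv:2509.18654, 2025.
\bibitem{zhu} M. Zhu, Y. Sun, Y. Jia, W. Chen, B. Ai, and S. Zhou, ``Timeliness-oriented scheduling and resource allocation in multi-region collaborative perception,'' arXiv:2601.04542, 2026.
\bibitem{han} Q. Han, X. Wang, and M. Liwang, ``Spatiotemporal feature alignment and weighted fusion in collaborative perception enabled by network synchronization and age of information,'' arXiv:2602.13439, 2026.
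\bibitem{cetin} S. Cetin, Y. Chen, and D. A. Goldberg, ``Online stochastic packing and combinatorial allocation with general correlations,'' arXiv:2508.13458, 2025.
\bibitem{zj} J. Zhang and P. Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' arXiv:2506.15392, 2025.
\bibitem{kmn} M. Kearns, Y. Mansour, and A. Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Mach. Learn.}, vol. 49, 2002.
\bibitem{ccpv} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol. 40, no. 6, 2011.
\bibitem{ep} J. Edmonds and K. Pruhs, ``A maiden analysis of longest wait first,'' \emph{ACM Trans. Algorithms}, vol. 1, no. 1, 2005.
\bibitem{awerbuch} B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, ``Load balancing in the $L_p$ norm,'' in \emph{Proc. IEEE FOCS}, 1995.
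\bibitem{bckn} N. Bansal, M. Charikar, S. Khanna, and J. Naor, ``Approximating the average response time in broadcast scheduling,'' in \emph{Proc. ACM-SIAM SODA}, 2005.
\bibitem{bkn} N. Bansal, R. Krishnaswamy, and V. Nagarajan, ``Better scalable algorithms for broadcast scheduling,'' in \emph{Proc. ICALP}, 2010.
\bibitem{ks} M. Kearns and S. Singh, ``Near-optimal reinforcement learning in polynomial time,'' \emph{Mach. Learn.}, vol. 49, 2002.
\end{thebibliography}

\end{document}
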